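\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm,times}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stable Equilibria of Analytic Ordinal Nash Games:\\ Potentials and Invariant Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Call a Nash equilibrium stable if no sequence of unilateral improvements that starts near it can lead far from it. The usual way to prove stability is to exhibit a potential. We prove a converse for interior equilibria of games with real-analytic convex preferences and at least three strategy variables in total: under explicit generic conditions on the second and third derivatives, an equilibrium is stable if and only if it is a nondegenerate maximizer of a local analytic ordinal potential. The converse fails for two players with one variable each. Their equilibrium is generically stable when the product of the slopes of the best replies lies between zero and one, and it may nevertheless have improvement cycles in every neighborhood.
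\end{abstract}

\section{Introduction and Motivation}

The existence theory for games with convex preferences goes back to Debreu~\cite{Debreu} and to Shafer and Sonnenschein~\cite{SS}. Bueno, Cotrina and Garc\'ia~\cite{BCG} approached it through the sets $U^s_\nu(x)$ of strategies that player $\nu$ strictly prefers at the profile $x$. Replacing these sets by their normal cones, they turned an ordinal game into a quasivariational inequality. The same sets define the basic adjustment process of an ordinal game: players take turns, in any order, and move to any strategy that they strictly prefer. The resulting sequences are the improvement paths of Monderer and Shapley~\cite{MS}. They include the trajectories of Gauss--Seidel methods~\cite{FPS} and of better-reply dynamics~\cite{FM,DM}. We call an equilibrium \emph{stable} if all improvement paths that start close to it remain close to it.

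An equilibrium is stable when it is a strict local maximizer of a continuous ordinal potential. This is the analogue for games of the Lagrange--Dirichlet theorem in mechanics. For one particular process, such as best-reply or gradient dynamics, much less is needed, and open conditions on second derivatives suffice~\cite{Moulin,Rosen}. Our purpose is to decide whether anything other than a potential can make an equilibrium stable under \emph{all} improvement paths. We consider interior equilibria and convex preferences with real-analytic utility representations, whose Hessians in the players' own variables are negative definite. The answer depends on the total number $n$ of strategy variables.

\begin{itemize}
\item Let $n\geq3$, and let the equilibrium be nondegenerate, an open and dense condition on derivatives of order at most three which is stated in Section~\ref{sec:prel}. Then stability is equivalent to the existence, near the equilibrium, of an \emph{analytic} ordinal potential with negative definite Hessian. It is also equivalent to the existence of such a potential as a formal power series (Theorem~\ref{main}). In particular, near a stable equilibrium the normal cone map of~\cite{BCG} contains the gradient of a strongly convex function.
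\item For two players with one variable each, the equilibrium is generically stable when the product of the slopes of the best replies lies in $(0,1)$ (Theorem~\ref{duopoly}). A potential need not exist, even for polynomial utilities (Example~\ref{henon}).
\end{itemize}

Monderer and Shapley~\cite{MS} characterized smooth exact potential games by their cross-derivatives, and pointed out that they knew no analogous test for ordinal potentials. Voorneveld and Norde~\cite{VN} gave an order-theoretic characterization. The closest earlier work is that of Ewerhart~\cite{Ewerhart}, who derived necessary conditions for an ordinal potential from the second derivatives at an interior equilibrium. The symmetry in condition~(S) below is of that kind. Under its hypotheses, Theorem~\ref{main} supplies conditions of all orders which together are necessary and sufficient, including when strategy sets are intervals. To our knowledge, potentials have not been derived from stability before.

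Our proofs use the group generated by the moves that leave a player indifferent. The main step is to show that a formal invariant of this group converges after normalization. When all strategies are scalar the group is countable, and one meets small divisors. We avoid them by combining several known ideas. Iterated commutators of maps near the identity were studied by Ghys~\cite{Ghys}, and the weakness of small divisors for dense groups of rotations was exploited by Dolgopyat and Krikorian~\cite{DK}. Convergence for multipliers off the unit circle goes back to Moser~\cite{Moser} and, for pairs of involutions, to Moser and Webster~\cite{MW}. Proving convergence of a first integral in one chart of a blow-up follows Mattei and Moussu~\cite{MM}. The two-player result is an application of reversible KAM theory~\cite{Sevryuk}.

Section~\ref{sec:prel} contains the definitions and hypotheses. In Section~\ref{sec:main} we obtain a formal potential from stability, prove its convergence, and then treat the case of two variables.

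\section{Preliminaries}\label{sec:prel}

Each player $\nu$ in a finite set $I$ chooses $x^\nu$ in a convex set $X_\nu\subset\R^{n_\nu}$. Put $X=\prod_\nu X_\nu$ and $n=\sum_\nu n_\nu$, and write $x=(x^\nu,x^{-\nu})$. A player is \emph{scalar} if $n_\nu=1$. Following~\cite{BCG}, let $U^s_\nu(x)$ be the set of strategies that $\nu$ strictly prefers to $x^\nu$ against $x^{-\nu}$, and let
\[
N_\nu(x)=\{x^*\in\R^{n_\nu}:\langle x^*,y^\nu-x^\nu\rangle\leq0\mbox{ for all }y^\nu\in U^s_\nu(x)\}.
\]

An \emph{improvement path} is a finite sequence of profiles in which each step replaces a profile $x$ by $(y^\nu,x^{-\nu})$, for some $\nu$ and some $y^\nu\in U^s_\nu(x)$. It is an \emph{improvement cycle} if it has at least one step and ends where it starts. An equilibrium is \emph{stable} if each of its neighborhoods $W$ contains a neighborhood $W'$ such that all improvement paths starting in $W'$ stay in $W$. A function $\Phi$ is an \emph{ordinal potential} on $W$ if
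\[
y^\nu\in U^s_\nu(x)\iff\Phi(y^\nu,x^{-\nu})>\Phi(x)
\]
for every $\nu$, whenever both profiles lie in $W$.

\medskip
\noindent\textbf{Standing assumption.} The origin is a Nash equilibrium and is interior to $X$. The preferences of player $\nu$ are represented by a function $\theta_\nu$ which is quasiconcave in $x^\nu$ and real-analytic near $0$. In the matrix $J$ with blocks $J_{\nu\mu}=D^2_{x^\nu x^\mu}\theta_\nu(0)$, each block $J_{\nu\nu}$ is negative definite.
\medskip

All our statements are local. They therefore apply to generalized games whose constraint sets $K_\nu(x^{-\nu})$ contain a fixed neighborhood of $0$ for $x$ near $0$.

Near the origin each player has an analytic best reply $b_\nu(x^{-\nu})$. For two scalar players put
\[
\rho_{\nu\mu}=\frac{\partial b_\nu}{\partial x^\mu}\,\frac{\partial b_\mu}{\partial x^\nu},
\qquad
\Sigma_{\nu\mu}=\{x: x^\nu=b_\nu(x^{-\nu}),\ x^\mu=b_\mu(x^{-\mu})\}.
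\]
If $\rho_{\nu\mu}(0)\neq1$, then $\Sigma_{\nu\mu}$ is, near $0$, a manifold parametrized by the strategies of the other players. Let
\[
\mathcal E=\Big\{0,\ \tfrac{3-\sqrt5}{8},\ \tfrac14,\ \tfrac12,\ \tfrac{3+\sqrt5}{8},\ 1\Big\},
\]
the set of numbers $\cos^2(\pi p/q)$ with $p,q$ integers and $1\leq q\leq5$. We say that the equilibrium is \emph{nonresonant} if
\begin{enumerate}
\item $J$ is invertible;
\item the directed graph on $I$ with an edge from $\nu$ to $\mu$ when $J_{\mu\nu}\neq0$ is strongly connected;
\item in case all players are scalar, there is a pair $\nu\neq\mu$ with $\rho_{\nu\mu}(0)\notin\mathcal E$.
\end{enumerate}
It is \emph{nondegenerate} if, in addition, in case all players are scalar, this pair can be chosen so that the restriction of $\rho_{\nu\mu}$ to $\Sigma_{\nu\mu}$ has nonzero differential at $0$. Both notions depend only on the best replies. We will also use the following condition.
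\begin{itemize}
\item[(S)] There are weights $d_\nu>0$ such that the matrix with blocks $d_\nu J_{\nu\mu}$ is symmetric and negative definite.
\end{itemize}

By the Morse lemma with parameters, there is an analytic map $s_\nu$ with values in $\R^{n_\nu}$ such that $(s_\nu,x^{-\nu})$ is a coordinate system centered at $0$ and $\theta_\nu+|s_\nu|^2$ depends only on $x^{-\nu}$. Quasiconcavity excludes improvements that leave the chart. Thus, for $x$ near $0$,
\begin{equation}\label{upper}
U^s_\nu(x)=\{y^\nu:|s_\nu(y^\nu,x^{-\nu})|<|s_\nu(x)|\}.
\end{equation}
In particular, one improvement from $x$ leads to a profile of norm $O(|x|)$.

For $0\leq t\leq1$ and $R\in O(n_\nu)$, let $\sigma_{\nu,tR}$ be the map which keeps $x^{-\nu}$ and replaces $s_\nu$ by $tRs_\nu$. A \emph{weak path} is obtained by applying such maps successively, inside a fixed small open ball on which all of them are defined. If $t<1$, each of these maps either fixes the profile or is an improvement. Consequently:
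\begin{equation}\label{weak}
\begin{array}{c}
\mbox{every weak path is a limit of improvement paths}\\
\mbox{with the same starting point, up to repeated profiles.}
\end{array}
\end{equation}
So weak paths can be used to prove instability.

Let $G$ be the group of germs at $0$ generated by the \emph{indifference maps} $\sigma_{\nu,R}$. For a scalar player we write $\sigma_\nu=\sigma_{\nu,-1}$. Put $L_g=Dg(0)$, $L_G=\{L_g:g\in G\}$ and $S_\nu=Ds_\nu(0)$, and let $E_\nu=\{x:x^{-\nu}=0\}$. A \emph{formal integral} is a real formal power series
\[
P=\sum_{k\geq2}P_k,\qquad P_k\mbox{ homogeneous of degree }k,
\]
such that $P_2$ is positive definite and $P\circ g=P$ for all $g\in G$. Up to any given degree, the last requirement is a linear system determined by finitely many derivatives of the utilities at $0$.

\section{Stability and Potentials}\label{sec:main}

This section has three parts. The first relates stability to formal integrals. The second proves convergence and the main theorem. The third deals with two scalar players.

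\subsection{Sufficient and Necessary Conditions for Stability}

We begin with the easy direction.

\begin{proposition}\label{sufficient}
\begin{enumerate}
\item If a continuous function $\Phi$ has a strict local maximum at $0$ and does not decrease along improvement paths near $0$, then the equilibrium is stable.
\item If a formal integral $P$ converges, then $-P$ is an ordinal potential near $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $C\geq1$ be such that an improvement near $0$ multiplies the norm by at most $C$, and let $\eps>0$ be small. For small $\eta>0$, the neighborhood $\{|x|\leq\eps:\Phi(x)>\Phi(0)-\eta\}$ is contained in the ball of radius $\eps/C$. No improvement can leave it. This proves the first claim.

For the second, use the coordinates $(s_\nu,x^{-\nu})$. Near $0$, the function $P$ is invariant under $O(n_\nu)$ and has positive definite Hessian in $s_\nu$. It is therefore a strictly increasing function of $|s_\nu|$ for fixed $x^{-\nu}$, and \eqref{upper} applies.
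\end{proof}

A quadratic form $Q$ is invariant under the linear parts of the indifference maps of player $\nu$ exactly when $Q-d_\nu|S_\nu x|^2$ depends only on $x^{-\nu}$, for some number $d_\nu$. This means that $\nabla_{x^\nu}Q=-d_\nu(Jx)^\nu$. Hence (S) holds if and only if $L_G$ preserves a positive definite quadratic form.

\begin{proposition}\label{linear}
Assume that $n\geq3$ and that the equilibrium is nonresonant.
\begin{enumerate}
\item If the equilibrium is stable, then {\rm(S)} holds.
\item If $L_G$ preserves a positive definite form $Q$, then $L_G$ is dense in the orthogonal group of $Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first check that $L_G$ acts irreducibly on $\Cx^n$. Let $W\neq\{0\}$ be an invariant subspace. If $x\in W$ and $S_\nu x\neq0$, then the vectors $L_{\sigma_{\nu,R}}x-x$, with $R$ a reflection, span the complexification of $E_\nu$. So $E_\nu\subset W$. Now $S_\nu x\neq0$ is equivalent to $(Jx)^\nu\neq0$. As $J$ is invertible, $W$ contains some $E_\nu$. By strong connectivity it contains all of them.

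Suppose that the equilibrium is stable. If some $L_g$ had an eigenvalue off the unit circle, then $0$ would be a Lyapunov unstable fixed point of $g$ or of $g^{-1}$, which contradicts~\eqref{weak}. Thus the traces of the elements of $L_G$ are bounded. By Burnside's theorem, an irreducible group spans the space of all complex matrices. If $L_{g_1},\dots,L_{g_{n^2}}$ is a basis of that space, the traces of the matrices $L_gL_{g_i}$ are linear coordinates of $L_g$. Hence $L_G$ is bounded. Averaging an inner product over its compact closure gives~(S).

For the second claim, note that $L_G$ is generated by $Q$-orthogonal reflections. Eaton and Perlman~\cite{EP} proved that an infinite irreducible subgroup of $O(n)$ generated by reflections is dense. Suppose then that $L_G$ is finite, so that all players are scalar. In a finite irreducible reflection group of rank at least three, the product of two reflections has order at most five. Indeed, they lie in a parabolic subgroup of rank two, and the Coxeter graphs in question have no label above five~\cite[Chapters 1 and 2]{Humphreys}. On the other hand, $L_{\sigma_\mu}L_{\sigma_\nu}$ acts on $E_\nu+E_\mu$ with determinant $1$ and trace $4\rho_{\nu\mu}(0)-2$. It is a rotation by an angle $2\pi\alpha$, where $\rho_{\nu\mu}(0)=\cos^2\pi\alpha$. Thus $\rho_{\nu\mu}(0)\in\mathcal E$ for every pair, contrary to nonresonance.
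\end{proof}

The next result shows that the players can exploit a failure of invariance at any order, however high.

\begin{theorem}\label{formal}
Assume that $n\geq3$, that the equilibrium is nonresonant, and that there is no formal integral. Then the equilibrium is unstable. If moreover {\rm(S)} holds, then every neighborhood of $0$ contains an improvement cycle.
\end{theorem}

\begin{proof}
By Proposition~\ref{linear} we may assume (S). Let $Q$ be an invariant positive definite form, and use the norm $|x|=Q(x)^{1/2}$. Then $L_G$ is dense in $O(n)$.

Suppose that $k\geq3$, and that $P$ is a polynomial with leading term $Q$ such that $P\circ g-P=O(|x|^k)$ for all $g\in G$. For $k=3$ we can take $P=Q$. Let $c_g$ be the part of degree $k$ of $P\circ g-P$. Then
\begin{equation}\label{cocycle}
c_{gh}=c_g\circ L_h+c_h,\qquad c_{g^{-1}}=-c_g\circ L_g^{-1}.
\end{equation}
Give the homogeneous polynomials of degree $k$ the $L^2$ norm on the unit sphere. The maps $u\mapsto u\circ L_g+c_g$ form a group of isometries, and the orbit of $0$ is $\{c_g\}$. If this orbit is bounded, its circumcenter $u$ is a fixed point. Then $P+u$ satisfies our hypothesis with $k+1$ in place of $k$. As there is no formal integral, we reach a pair $(P,k)$ for which $\{c_g\}$ is unbounded.

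Consider the set of limits of $c_g/\|c_g\|$ along sequences with $\|c_g\|\to\infty$. It is nonempty and closed. By the first identity in~\eqref{cocycle} it is invariant under composition with $L_G$, hence with $O(n)$. By the second it is also invariant under change of sign. It follows that for each unit vector $\xi$ there is $g$ with $c_g(\xi)>0$. By compactness there are a finite set $G_0\subset G$ and $c,r_0>0$ such that
\[
\max_{g\in G_0}P(g(x))\geq P(x)+c|x|^k\qquad\mbox{for }|x|\leq r_0.
\]
We may assume that $P$ is comparable to $|x|^2$ on this ball. Repeated use of the inequality gives a weak path from any $x\neq0$ in the ball to its complement. By~\eqref{weak}, the equilibrium is unstable.

It remains to find cycles. Fix a unit vector $\xi$ with $S_\nu\xi\neq0$ for all $\nu$, and choose $v_\nu\in E_\nu$ with $S_\nu v_\nu=S_\nu\xi$. Put $\xi'=\xi+\eps\sum_\nu v_\nu$, with $\eps>0$ small, so that $0<|\xi'|<2$. Starting from $\xi'$, let the players move in turn to their components of $\xi$. The move of player $\nu$ changes $|S_\nu x|^2$ by $-2\eps|S_\nu\xi|^2+O(\eps^2)<0$. Since $s_\nu(rx)/r\to S_\nu x$ as $r\to0$, there is an open ball $W$ centered at $\xi'$ with the following property: for small $r$, an improvement path with one step per player leads from each point of $rW$ to $r\xi$.

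Any vector with norm in $[2,3]$ is sent into $W$ by the linear part of a map $g'\circ\sigma_{1,t\,\id}\circ g$, with $g,g'\in G$ and $0<t<1$. Indeed, we rotate it close to $E_1$, shrink it, and rotate it close to $\xi'$. By compactness, finitely many such maps suffice. So for small $r$, every point with norm in $[2r,3r]$ is joined to $rW$ by a weak path of points of norm $O(r)$.

Finally, each indifference map multiplies the norm of $x$ by $1+O(|x|)$. The escaping path from $r\xi$ can therefore be stopped at its first point with norm in $[2r,3r]$. This gives a weak path from $r\xi$ to the open set $rW$. By~\eqref{weak} there is an improvement path with the same property, and we close it at $r\xi$. The cycle lies within distance $O(r)$ of the origin.
\end{proof}

Neither the best replies nor the normal cones determine stability, as we now show.

\begin{example}\label{three}
Take three scalar players with $X_\nu=[-\frac1{10},\frac1{10}]$, and put
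\[
\ell_\nu=x^\nu-\frac15\sum_{\mu\neq\nu}x^\mu,\qquad Q=\sum_\nu(x^\nu)^2-\frac25\sum_{\nu<\mu}x^\nu x^\mu.
\]
The game $\theta_\nu=-\ell_\nu^2$ has the potential $-Q$, so $0$ is stable. It is nonresonant, since $\rho_{\nu\mu}=1/25$. Now replace $\theta_1$ by $-\ell_1^2+\ell_1^3$. The maps $b_\nu$ and $N_\nu$ do not change, while $\sigma_1$ now sends $\ell_1$ to $-\ell_1+\ell_1^2+O(\ell_1^3)$.

Suppose that there is a formal integral. By density we may scale it so that $P_2=Q$. The cubic term is invariant under the rotation $\sigma_3\sigma_2$, whose order exceeds three. Hence $P_3=A(x^1)^3+Bx^1Q$. Invariance under $\sigma_1$ requires that, in the coordinates $(\ell_1,x^2,x^3)$, the part of $P_3$ which is odd in $\ell_1$ be $-\ell_1^3$. Write $x^1=\ell_1+u$ and $Q=\ell_1^2+q$, where $u$ is linear and $q$ is positive definite in $(x^2,x^3)$. The coefficient of $\ell_1$ in $P_3$ is $3Au^2+Bq$, which vanishes only if $A=B=0$. This is a contradiction. By Theorem~\ref{formal}, the equilibrium of the modified game is unstable.
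\end{example}

\subsection{A Convergence Result}

Until the end of the proof of Theorem~\ref{convergence}, we assume that $n\geq3$, that the equilibrium is nonresonant, and that $P$ is a formal integral. Put $Q=P_2$. By Proposition~\ref{linear}, $L_G$ is dense in the orthogonal group of $Q$.

We first normalize $P$. Let $\gamma(t)$ be the curve given by $x^{-1}=0$ and $s_1=te$, where $e$ is chosen so that $Q(\gamma'(0))=1$. The map $\sigma_{1,-\id}$ sends $\gamma(t)$ to $\gamma(-t)$. Therefore $P(\gamma(t))=\chi(t^2)$ for a formal series $\chi(u)=u+O(u^2)$. Replace $P$ by $\chi^{-1}\circ P$. Then choose real-analytic coordinates $x_1,\dots,x_n$, not to be confused with the strategies $x^\nu$, in which
\begin{equation}\label{normal}
Q=x_1^2+\dots+x_n^2,\qquad P(t,0,\dots,0)=t^2.
\end{equation}
We extend all analytic germs to $\Cx^n$, with the Hermitian norm, and let $\|P_k\|$ be the maximum of $|P_k|$ on the complex unit ball.

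We will use the chart $x=t(1,p)$, with $p=(p_2,\dots,p_n)$. In it $P=\sum_kP_k(1,p)t^k$, and a vector field $V=(V_1,\dots,V_n)$ takes the form
\begin{equation}\label{chart}
V=\frac{V_1}{t}\,t\partial_t+\sum_{j=2}^n\frac{V_j-p_jV_1}{t}\,\partial_{p_j}.
\end{equation}

\begin{lemma}\label{integration}
Let $a\geq1$, $0<\delta\leq1$ and $k\geq2$. Assume one of the following.
\begin{enumerate}
\item There are functions $F_2,\dots,F_n$, holomorphic and bounded by $a$ for $|t|<\delta$ and $|p|<1/a$, such that $\partial_{p_j}P\equiv F_j\,t\partial_tP$ modulo $t^{k+1}$.
\item There is a holomorphic vector field $V$ on $|x|<\delta$ such that $|V(x)|\leq a|x|$, the matrix $DV(0)$ is real, skew-symmetric and of norm one, and the series $VP$ has no terms of degree at most $k$.
\end{enumerate}
Then $\|P_k\|\leq(C/\delta)^k$, where $C$ depends only on $a$ and $G$.
\end{lemma}

\begin{proof}
In the first case, fix $|p|<1/a$ and solve
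\[
T'(\tau)=T\sum_jp_jF_j\big(T,(1-\tau)p\big),\qquad T(0)=t.
\]
The sum is bounded by $\sqrt n$. For $|t|<e^{-\sqrt n}\delta$ the solution therefore exists on $[0,1]$, is holomorphic in $t$, and satisfies $|T|\leq e^{\sqrt n}|t|<1$. The series $P$ evaluated at $(T,(1-\tau)p)$ has zero derivative in $\tau$, modulo $t^{k+1}$. By~\eqref{normal}, $P\equiv T(1)^2$ modulo $t^{k+1}$. Cauchy's inequality in $t$ gives $|P_k(1,p)|\leq(e^{\sqrt n}/\delta)^k$. Cauchy's inequality in $p$ then bounds the coefficients of the polynomial $P_k(1,\cdot)$, which has degree at most $k$. The estimate follows.

In the second case, put $B=DV(0)$ and $e_1=(1,0,\dots,0)$. For $g\in G$, the pullback $g^*V=(Dg)^{-1}V\circ g$ has linear part $L_g^{-1}BL_g$, and $(g^*V)P=(VP)\circ g$. The vectors $R^{-1}BRe_1$, with $R\in O(n)$, span $e_1^\perp$, because their span is nonzero and invariant under the stabilizer of $e_1$. We now use the density of $L_G$ and the compactness of the set of possible matrices $B$. We can choose $n-1$ elements $g$, from a finite subset of $G$ independent of $B$, so that the vectors $L_g^{-1}BL_ge_1$ form a basis of $e_1^\perp$ with determinant bounded away from zero.

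By the Schwarz lemma, each of these pullbacks differs from its linear part by at most $C|x|^2/\delta$ for $|x|<\delta/C$. Write them in the form~\eqref{chart}. For $|t|<\delta/C$ and $|p|<1/C$, with a larger $C$, their coefficients are holomorphic and bounded, and the matrix of the coefficients of the $\partial_{p_j}$ has bounded inverse. Solving for $\partial_{p_j}P$ reduces us to the first case.
\end{proof}

If all players are scalar, $G$ contains no flow. The next proposition builds approximate vector fields from commutators.

\begin{proposition}\label{gevrey}
For every $\kappa>0$ there is $C_\kappa$ such that $\|P_k\|\leq(C_\kappa k^\kappa)^k$ for all $k$.
\end{proposition}

\begin{proof}
Write $[f]_\delta=\sup_{0<|x|<\delta}|f(x)|/|x|$. Let $g=\id+u$ and $h=\id+v$ be holomorphic, with $[u]_\delta$ and $[v]_\delta$ smaller than a constant depending on $n$. We have $gh-hg=(u\circ h-u)-(v\circ g-v)$, and $(hg)^{-1}$ is defined and $2$-Lipschitz on the ball of radius $2\delta/3$. Cauchy's inequality gives the usual commutator estimate (compare~\cite{Ghys}):
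\begin{equation}\label{comm}
[g^{-1}h^{-1}gh-\id]_{\delta/2}\leq C\,[u]_\delta[v]_\delta,\qquad C=C(n).
\end{equation}

Let $B$ and $B'$ be the standard generators of the rotations in the coordinate planes $(1,2)$ and $(1,3)$, and let $\eps>0$ be small. By density, choose $h,g_0\in G$ whose linear parts are within $\eps^2$ of $e^{\eps B}$ and $e^{\eps B'}$. Choose $\delta_0\leq1$ so that $[h-\id]_{\delta_0}$ and $[g_0-\id]_{\delta_0}$ are at most $2\eps$. Define $g_{j+1}=g_j^{-1}h^{-1}g_jh$. By~\eqref{comm},
\begin{equation}\label{up}
[g_j-\id]_{2^{-j}\delta_0}\leq(C_0\eps)^{j+1},
\end{equation}
where $C_0\geq2$ depends only on $n$. We take $\eps$ so small that $4C_0\leq(C_0\eps)^{-\kappa}$.

We also need a lower bound for $A_j=L_{g_j}-\id$. Using the Frobenius norm,
\[
A_{j+1}=\eps(A_jB-BA_j)+O(\eps^2|A_j|),\qquad A_j+A_j^{T}=O(\eps|A_j|).
\]
Let $\mathfrak p$ be the space of skew matrices whose only nonzero entries have exactly one index in $\{1,2\}$. The map $A\mapsto AB-BA$ has norm at most $2$, sends skew matrices into $\mathfrak p$, and is an isometry on $\mathfrak p$. Suppose that $\dist(A_j,\mathfrak p)\leq|A_j|/10$, as is the case for $j=0$. Then $|A_jB-BA_j|\geq0.7|A_j|$. For small $\eps$ we get $|A_{j+1}|\geq\eps|A_j|/2$ and
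\[
\dist(A_{j+1},\mathfrak p)=O(\eps^2|A_j|)\leq|A_{j+1}|/10.
\]
By induction, $|A_j|\geq(\eps/2)^{j+1}$. Apply the Schwarz lemma to $g_j-\id-A_j$, which vanishes to second order. Together with~\eqref{up}, it gives
\begin{equation}\label{dominant}
[g_j-\id]_{\delta_j'}\leq2|A_j|,\qquad\mbox{where }\delta_j'=(4C_0)^{-j-1}\delta_0.
\end{equation}

Given $k$, take the least $j$ with $(C_0\eps)^{j+1}\leq c/k$, where $c>0$ is a small constant depending on $n$. Put $\delta=\delta'_j/(2n)$. By the choice of $\eps$, we have $\delta\geq c_\kappa k^{-\kappa}$, with $c_\kappa>0$ independent of $k$.

Let $\mathcal A$ be the algebra of power series modulo terms of degree greater than $k$, with the submultiplicative norm $\|\sum f_mx^m\|_*=\sum|f_m|\delta^{|m|}$. Let $T$ be its automorphism $f\mapsto f\circ g_j$. By~\eqref{dominant} and Cauchy's inequality, $\|Tx_i-x_i\|_*\leq C|A_j|\delta$, with $C=C(n)$. Testing on monomials, we obtain for small $c$
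\[
\|T-\id\|_*\leq(1+C|A_j|)^k-1\leq\tfrac12.
\]
So $D=\log T$ is defined by its power series.

The operator $D$ is a derivation. Indeed, the multiplication map $\mathcal A\otimes\mathcal A\to\mathcal A$ intertwines $T\otimes T$ and $T$, hence their principal logarithms. Moreover $\log(T\otimes T)=D\otimes\id+\id\otimes D$, since the eigenvalues of $T$ have arguments in $[-\pi/6,\pi/6]$.

Thus $D$ is given by the polynomial vector field $V=(Dx_1,\dots,Dx_n)$, which vanishes at $0$. Since $TP=P$, the series $VP$ has no terms of degree at most $k$. From $\|Dx_i\|_*\leq2\|Tx_i-x_i\|_*$ we get $[V]_\delta\leq C(n)|A_j|$. The linear part of $V$ is $\log L_{g_j}$, a real skew-symmetric matrix of norm at least $|A_j|/2$. Dividing $V$ by this norm and applying Lemma~\ref{integration} completes the proof.
\end{proof}

The bound just obtained does not imply convergence, but it makes the truncations of $P$ very nearly invariant. Call a quantity \emph{negligible} if it is $O(\exp(-r^{-M}))$ as $r\to0$, for every $M$. For small $r$, let $k(r)$ be the largest integer $k\leq e^{1/r}$ such that $\|P_j\|\leq r^{-j/2}$ for all $j\leq k$, and put
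\[
P^r=\sum_{j\leq k(r)}P_j.
\]
By Proposition~\ref{gevrey}, $k(r)$ grows faster than any power of $1/r$. For fixed $a>0$, $l\geq2$ and $g\in G$, we have, uniformly on $|x|\leq ar$,
\begin{equation}\label{trunc}
P^r-\sum_{j\leq l}P_j=O(r^{l+1}),\qquad P^r\circ g-P^r\ \mbox{ is negligible}.
\end{equation}
For the first estimate, treat the degrees up to $2l+2$ separately, and bound the rest by $\sum_{j>2l+2}(a\sqrt r)^j$. For the second, note that $P^r\circ g-P^r$ is bounded by $2$ on $|x|\leq\sqrt r/4$ and vanishes to order greater than $k(r)$, and apply the Schwarz lemma. Cauchy's inequality gives the corresponding estimates for derivatives.

We say that something holds \emph{along} $\xi\in\Cx^n\setminus\{0\}$ if it holds at all sufficiently small points of an open cone containing $\xi$. Cones are understood with respect to positive real scalars. A vector field $V$, holomorphic along $\xi$, is \emph{almost tangent with linear part $B$} if $V(x)=Bx+O(|x|^2)$ and, for every $a>1$, the function $VP^r$ is uniformly negligible for $r/a\leq|x|\leq ar$. For $g\in G$ we have
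\[
(g^*V)P^r=(VP^r)\circ g+(g^*V)(P^r-P^r\circ g).
\]
So if $V$ is almost tangent along $L_g\xi$, then $g^*V$ is almost tangent along $\xi$.

We construct such fields by giving complex values to the strategies of all players but two. This moves the multipliers of the remaining pair off the unit circle.

\begin{proposition}\label{sector}
Assume that all players are scalar and that the equilibrium is nondegenerate. Let $\xi\in\Cx^n$ satisfy $\im\xi\neq0$. Then the linear parts of the vector fields which are almost tangent along $\xi$ span a space containing all complex skew-symmetric matrices.
\end{proposition}

\begin{proof}
\emph{Step 1: coordinates.} Let players $1$ and $2$ be the pair in the definition of nondegeneracy. Let $y$ denote the strategies of the others, and put $\phi=\sigma_2\sigma_1$. For each small $y$, the map $\phi$ has a fixed point on $\Sigma_{12}$ with multipliers $\omega^{\pm1}$, where
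\[
\omega=e^{2\pi i\alpha(y)},\qquad\cos^2\pi\alpha(y)=\rho_{12}|_{\Sigma_{12}}.
\]
The function $\alpha$ is real-analytic. Its differential at $0$, viewed as a real linear form $\ell$ in $x$, is nonzero. At $y=0$ we have $\omega^2\neq1$ and $\omega^3\neq1$. We can therefore translate the fixed point, diagonalize the linear part and remove the quadratic terms, all holomorphically in $y$. This gives coordinates $(z,w,y)$ in which
\[
\phi(z,w,y)=(\omega z+f,\ \omega^{-1}w+\tilde f,\ y),\qquad f,\tilde f=O\big((|z|+|w|)^3\big).
\]
As $Q$ is invariant under $L_\phi$, we may scale $z$ so that the quadratic part of $P$ is $zw+q(y)$. Let $\ell'$ be the linear part of the function $z$.

In Steps 2 and 3 we work along a vector $\xi'$ such that $\ell(\im\xi')\neq0$ and $\ell'(\xi')\neq0$, and $r$ denotes any number comparable to $|x|$. There we have, for some $c>0$,
\begin{equation}\label{hyp}
|z|\geq cr,\qquad\big|\log|\omega|\big|\geq cr.
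\end{equation}

\emph{Step 2: a curve through each point.} Consider the Banach algebra of Laurent series in $\zeta$ with norm $\sum_j|u_j|2^{|j|}$. Let $u,v$ be elements of norm at most $r^{3/2}$, with $u_1=0$ and $v_{-1}=0$. For $x=(z,w,y)$ put
\[
\Gamma(\zeta)=\Big((z-u(1))\zeta+u(\zeta),\ (w-v(1))\zeta^{-1}+v(\zeta),\ y\Big),
\]
so that $\Gamma(1)=x$. Let $f_j$ and $\tilde f_j$ be the Laurent coefficients of $f\circ\Gamma$ and $\tilde f\circ\Gamma$. Define
\[
\lambda=\omega+\frac{f_1}{z-u(1)},\qquad
\hat u_j=\frac{f_j}{\lambda^j-\omega}\quad(j\neq1),\qquad
\hat v_j=\frac{\tilde f_j}{\lambda^j-\omega^{-1}}\quad(j\neq-1),
\]
and $\hat u_1=\hat v_{-1}=0$. We claim that $(u,v)\mapsto(\hat u,\hat v)$ is a contraction for small $r$.

The series $f\circ\Gamma$ and $\tilde f\circ\Gamma$ have norm $O(r^3)$ and Lipschitz constant $O(r^2)$ in $(u,v)$. Hence $\lambda-\omega=O(r^2)$, with Lipschitz constant $O(r)$. For $j\neq1$ put $\tau=\lambda^j/\omega$. By~\eqref{hyp}, $\big|\log|\tau|\big|\geq c|j-1|r/2$. Using also
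\[
\frac{|\tau|}{|\tau-1|^2}\leq\frac{|\tau|}{(|\tau|-1)^2}\leq\frac1{(\log|\tau|)^2},
\]
we obtain, uniformly in $j$,
\[
\frac1{\lambda^j-\omega}=O(r^{-1}),\qquad\frac{\partial}{\partial\lambda}\,\frac1{\lambda^j-\omega}=O(r^{-2}).
\]
The same bounds hold for $\lambda^j-\omega^{-1}$ when $j\neq-1$. Thus $(\hat u,\hat v)$ has norm $O(r^2)$, and its Lipschitz constant is $O(r^2\cdot r^{-1}+r^3\cdot r^{-2}\cdot r)=O(r)$. This proves the claim.

The fixed point is the locally uniform limit of the iterates of $(0,0)$. It is therefore holomorphic in $x$ and independent of the choice of $r$. Comparing Laurent coefficients, we see that the corresponding curve satisfies
\begin{equation}\label{curve}
\Gamma(\lambda\zeta)=\phi(\Gamma(\zeta))+(0,b/\zeta,0),\qquad\tfrac23\leq|\zeta|\leq\tfrac32,
\end{equation}
for a number $b=O(r^3)$. Define the holomorphic vector field
\[
V(x)=\Gamma'(1)=(z,-w,0)+O(r^2).
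\]

\emph{Step 3: $V$ is almost tangent.} Put $\psi=P^r\circ\Gamma=\sum_j\psi_j\zeta^j$. Along the segment from $\phi(\Gamma(\zeta))$ to $\Gamma(\lambda\zeta)$ we have $\partial_wP^r=\omega z\zeta+O(r^2)$. By~\eqref{trunc} and~\eqref{curve},
\[
\psi(\lambda\zeta)-\psi(\zeta)=b\,\big(\omega z+O(r^2)\big)+\mbox{a negligible term},
\]
uniformly on the annulus. The left side has mean zero on the unit circle. Since $|z|\geq cr$, the number $b$ is negligible, and so is the left side. Hence $|\lambda^j-1|\,|\psi_j|\,(3/2)^{|j|}$ is negligible, uniformly in $j$. For $j\neq0$, $|\lambda^j-1|$ is bounded below by a positive multiple of $r$. It follows that $VP^r(x)=\psi'(1)=\sum_jj\psi_j$ is negligible.

\emph{Step 4: conjugation.} The linear part $B$ of $V$ is a nonzero complex multiple of the generator of the rotations of the real plane $E_1+E_2$. Its conjugates under $O(n)$ therefore span all complex skew-symmetric matrices. The set of $R\in O(n)$ with $\ell(R\im\xi)\neq0$ and $\ell'(R\xi)\neq0$ is open and dense. Indeed, both expressions are nonzero linear functions of $R$, and for $n\geq3$ each component of $O(n)$ spans all matrices. The elements $L_g$ in this set are thus dense in $O(n)$. For each of them, $g^*V$ is almost tangent along $\xi$, with linear part $L_g^{-1}BL_g$. The result follows.
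\end{proof}

We will use Watson's lemma in the following form (see~\cite[Chapter 4]{Balser}). If a function is holomorphic on a sector of positive opening with vertex $0\in\Cx$, and is $O(\exp(-|t|^{-M}))$ there for every $M$, then it vanishes identically.

\begin{theorem}\label{convergence}
Assume that $n\geq3$ and that the equilibrium is nondegenerate. If there is a formal integral, then there is a convergent one.
\end{theorem}

\begin{proof}
We show that the normalized series $P$ converges. If some $n_\nu\geq2$, a one-parameter group of indifference maps of player $\nu$ is generated by an analytic vector field $V$. It satisfies $VP=0$, and its linear part is nonzero and skew-symmetric. Lemma~\ref{integration} then applies for all $k$ with the same $a$ and $\delta$, and $P$ converges.

Now let all players be scalar. Put $p^*=(1,i,0,\dots,0)\in\Cx^{n-1}$, and consider the compact set
\[
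\mathbb T=\{\tau(1,\zeta p^*):|\tau|=|\zeta|=1\}\subset\Cx^n.
\]
Every $\xi\in\mathbb T$ satisfies $\im\xi\neq0$, $\xi_1\neq0$ and $Q(\xi)\neq0$. The vectors $B\xi$, with $B$ complex skew-symmetric, fill the hyperplane $\ker dQ(\xi)$, which does not contain $\xi$. By Proposition~\ref{sector} there are $n-1$ fields, almost tangent along $\xi$, whose linear parts at $\xi$ form a basis together with $\xi$. Write them in the form~\eqref{chart}. Along $\xi$, the matrix of the coefficients of the $\partial_{p_j}$ has bounded inverse. We obtain functions $F_2,\dots,F_n$, holomorphic and bounded along $\xi$, such that
\begin{equation}\label{approx}
\partial_{p_j}P^r-F_j\,t\partial_tP^r\quad\mbox{is negligible for }r=|x|.
\end{equation}

Cover $\mathbb T$ by finitely many such cones, and truncate them at a common small radius. On them, $t\partial_tP^r=2Q(x)+O(r^3)$ has modulus at least a positive multiple of $r^2$. So on the intersection of two cones, the two versions of $F_j$ differ by a negligible function. Each point $x$ of the intersection lies in a sector of the line $\Cx x$, with vertex $0$, which is contained in the intersection. By Watson's lemma the two versions agree at $x$.

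Thus $F_j$ is a single bounded holomorphic function for $0<|t|<\delta$ and $p$ in a neighborhood of the circle $\{\zeta p^*:|\zeta|=1\}$, for some $\delta>0$. It extends holomorphically across $t=0$. By~\eqref{trunc} and~\eqref{approx}, its Taylor series in $t$ is the formal quotient
\[
\frac{\partial_{p_j}P}{t\partial_tP}=\sum_{l\geq0}F_{jl}(p)\,t^l .
\]
The functions $F_{jl}$ are rational, with poles only where $Q(1,p)=0$. Near the circle, Cauchy's inequality gives $|F_{jl}|\leq C\delta^{-l}$.

Since $Q(1,\zeta p^*)=1$ for all $\zeta$, the function $\zeta\mapsto F_{jl}(p+\zeta p^*)$ is holomorphic on the closed unit disk for all $p$ in a neighborhood of $0$ independent of $l$. By the maximum principle, $|F_{jl}(p)|\leq C\delta^{-l}$ near $p=0$ as well. The formal quotients therefore converge near $(t,p)=(0,0)$. The first case of Lemma~\ref{integration} now applies for all $k$ with fixed constants. Hence $P$ converges.
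\end{proof}

We can now collect these results in our main theorem.

\begin{theorem}\label{main}
Under the standing assumption, suppose that $n\geq3$ and that the equilibrium is nondegenerate. The following are equivalent.
\begin{enumerate}
\item The equilibrium is stable.
\item There is a formal integral.
\item On a neighborhood of $0$ there is a real-analytic ordinal potential with negative definite Hessian at $0$.
\item Condition {\rm(S)} holds, and some neighborhood of $0$ contains no improvement cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{formal}, each of {\it 1} and {\it 4} implies {\it 2}. By Theorem~\ref{convergence} and Proposition~\ref{sufficient}, {\it 2} implies {\it 3}.

Let $\Phi$ be as in {\it 3}. Its gradient vanishes at the equilibrium, which is therefore a strict local maximizer. Proposition~\ref{sufficient} gives {\it 1}. An ordinal potential excludes improvement cycles and is invariant under $G$. So $L_G$ preserves the Hessian of $\Phi$ at $0$, and (S) holds. This gives {\it 4}.
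\end{proof}

In particular, one continuous Lyapunov function for the improvement paths forces the variational reformulation of the game to have a gradient structure near the equilibrium.

\begin{corollary}
Under the hypotheses of Theorem~\ref{main}, suppose that some continuous function has a strict local maximum at $0$ and does not decrease along improvement paths near $0$. Then there is an analytic strongly convex function $P$ near $0$ such that $-P$ is an ordinal potential and $\nabla P(x)\in\prod_\nu N_\nu(x)$ for all $x$ near $0$.
\end{corollary}

\begin{proof}
The equilibrium is stable by Proposition~\ref{sufficient}. Take $P=-\Phi$, with $\Phi$ given by Theorem~\ref{main}. If $x$ is near $0$ and $y^\nu\in U^s_\nu(x)$, then $(y^\nu,x^{-\nu})$ is near $0$ and $P(y^\nu,x^{-\nu})<P(x)$. Convexity gives $\langle\nabla_{x^\nu}P(x),y^\nu-x^\nu\rangle<0$.
\end{proof}

\begin{remark}
The condition on the differential of $\rho_{\nu\mu}$ concerns only games in which all players are scalar, and it was used only in Proposition~\ref{sector}. Without it, a stable nonresonant equilibrium with $n\geq3$ still has a formal integral which satisfies the bounds of Proposition~\ref{gevrey}. We do not know whether that series must converge.
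\end{remark}

\subsection{The Case of Two Scalar Players}

Let there be two scalar players, and put $\rho=\rho_{12}(0)$ and $\phi=\sigma_2\sigma_1$. The matrix $L_\phi$ has determinant $1$ and trace $4\rho-2$. The map $\phi$ is reversible, in the sense that $\sigma_1\phi\sigma_1=\phi^{-1}$. We recall two facts on reversible maps.

The first is the normal form~\cite{MW,Sevryuk}. Suppose that $0<\rho<1$ and $\rho\notin\{1/4,1/2\}$, so that the multipliers lie on the unit circle and are not roots of unity of order at most four. Then there is a real-analytic chart, with values $z\in\Cx$, in which
\begin{equation}\label{birkhoff}
\sigma_1(z)=\bar z,\qquad\phi(z)=z\,e^{2\pi i(\alpha+\beta|z|^2)}+O(|z|^4),
\end{equation}
with $\alpha$ and $\beta$ real. The \emph{twist condition} $\beta\neq0$ is an open condition on the derivatives of the utilities up to order four. It is also dense. Indeed, adding $\eps x^1(x^2)^3$ to $\theta_1$ leaves the terms of $\phi$ of degree at most two unchanged, and adds to its cubic part $\eps(x^2)^3$ times a fixed nonzero vector. This changes the coefficient of $z^2\bar z$ by a nonzero multiple of $\eps$.

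The second is the small twist theorem for analytic reversible maps \cite[Chapter~1]{Sevryuk}; see also~\cite[Section 5]{PZ}. Fix $\alpha\in\R$, a complex neighborhood $\mathcal D$ of $(\R/\mathbb Z)\times[1,2]$, and $\eps>0$. There is $\eta>0$ such that the following holds for all $0<\gamma\leq1$. Suppose that the real map
\[
(\vartheta,\tau)\mapsto\big(\vartheta+\alpha+\gamma\tau+f(\vartheta,\tau),\ \tau+\tilde f(\vartheta,\tau)\big)
\]
is conjugated to its inverse by $(\vartheta,\tau)\mapsto(-\vartheta,\tau)$, and that $f,\tilde f$ are holomorphic and bounded by $\eta\gamma$ on $\mathcal D$. Then the map has an invariant curve $\tau=\psi(\vartheta)$, where $\psi$ is even and is $\eps$-close in the $C^2$ norm to a constant in $[1,2]$.

\begin{theorem}\label{duopoly}
Under the standing assumption, let there be two scalar players.
\begin{enumerate}
\item If $\rho<0$ or $\rho>1$, then the equilibrium is unstable.
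\item If $0<\rho<1$, $\rho\notin\{1/4,1/2\}$ and $\beta\neq0$, then the equilibrium is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $L_\phi$ has an eigenvalue of modulus greater than one. So $0$ is an unstable fixed point of $\phi$, and \eqref{weak} applies.

In the second case we may assume that $\beta>0$, replacing $z$ by $\bar z$ if necessary. Put $z=r\sqrt\tau\,e^{2\pi i\vartheta}$. By~\eqref{birkhoff}, $\phi$ takes the form in the small twist theorem, with $\gamma=\beta r^2$ and $f,\tilde f=O(r^3)$ on a fixed $\mathcal D$. For small $r$ we obtain a closed curve around $0$, of diameter $O(r)$, which is invariant under $\phi$ and $\sigma_1$, and hence under $\sigma_2$. In the original coordinates, its dilation by $1/r$ is $C^2$-close to one of a compact family of ellipses. For small $\eps$ and $r$, the curve therefore bounds a compact strictly convex neighborhood $W$ of $0$.

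Consider a line parallel to $E_\nu$ which meets $W$. The intersection is an interval, whose endpoints are the only points of the curve on that line. The map $\sigma_\nu$ preserves the line, reverses its orientation and preserves the curve. It therefore exchanges the endpoints. So the interval has the form $\{|s_\nu|\leq c\}$. By~\eqref{upper}, no improvement leads out of $W$. As $W$ can be taken arbitrarily small, the equilibrium is stable.
\end{proof}

The last example shows that, when $n=2$, stability does not imply the existence of an ordinal potential of any regularity.

\begin{example}\label{henon}
Let $c=1/3$, denote the strategies by $u,v\in\R$, and put
\[
\theta_1=-(u-cv)^2+uv^3,\qquad\theta_2=-(v-cu)^2.
\]
Here $\rho=1/9$. Without the term $uv^3$ the map $\phi$ would be linear, so $\beta\neq0$ by the computation following~\eqref{birkhoff}. By Theorem~\ref{duopoly}, the origin is stable. We show that each of its neighborhoods contains an improvement cycle.

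We have $\sigma_1(u,v)=(2cv+v^3-u,v)$ and $\sigma_2(u,v)=(u,2cu-v)$. An orbit $(u_j,v_j)$ of $\phi$ therefore satisfies
\[
2cu_{j+1}=v_{j+1}+v_j,\qquad v_{j+1}+2v_j+v_{j-1}=4c^2v_j+2cv_j^3.
\]
Looking at a term of largest modulus, we see that all complex periodic orbits are uniformly bounded. For each $q\geq1$, the fixed points of $\phi^q$ thus form a bounded algebraic subset of $\Cx^2$, which must be finite.

For small $r$ take $q=\lceil1/(|\beta|r^2)\rceil$, and let $r\leq|z|\leq2r$. By~\eqref{birkhoff}, the first $q$ iterates change $|z|$ by $O(r^2)$, and they make $q(\alpha+\beta|z|^2)+O(r)$ turns around the origin. This remains true if angles are measured with the linear part of $z$. Along any ray from the origin of the $(u,v)$ plane, the number of turns varies continuously over an interval of length greater than one. Each ray therefore contains a point $x$ with $r\leq|z|\leq2r$ and $\phi^q(x)=\tau x$, where $\tau=1+O(r)$. By finiteness, we can choose a ray arbitrarily close to $\{u=v>0\}$ on which $\tau\neq1$.

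Near this ray and near the origin, each player gains by decreasing his own variable. Of the two points $x$ and $\tau x$, call $x'$ the one nearer to the origin and $x''$ the other. Two improvements lead from any point close to $x''$ to $x'$. Since indifference moves can be reversed, there is a weak path from $x'$ to $x''$. By~\eqref{weak}, we obtain an improvement cycle within distance $O(r)$ of the origin.
\end{example}

\end{document}
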